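# CHOKING IN THE OPTIMAL CONTROL OF THE STATIONARY NAVIER-STOKES EQUATIONS WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed constraint $a\le\varepsilon u+y\le b$ when the velocity bounds approach or cross the limit set by conservation of mass. The domain is smooth and two- or three-dimensional, and the viscosity is arbitrary but fixed. The control problem is solvable for small $\varepsilon>0$, and the scaled globally optimal controls converge to a gradient determined by a problem of Mosolov type. Suppose further that the bottleneck of the domain is a duct, that the axial velocity is bounded from above, and that the other bounds are finite and sufficiently wide. We then find the optimal cost, with its sharp constant, and the globally optimal controls to leading order, uniformly through the loss of feasibility of the state constraint. Near the threshold the optimal flows are plug flows whose wall layer is Pohlhausen's quartic. At the threshold the cost grows like $\varepsilon^{-6/5}$ for a straight throat and like $\varepsilon^{-1}$ for a nondegenerate one.

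**Key words.** Optimal control, Navier-Stokes equations, mixed control-state constraints, infeasibility, boundary layers.

**AMS subject classifications.** 49J20, 76D55, 76D10, 35B25.

## 1. Introduction

De los Reyes and Tröltzsch [5] studied the problem

$$
\begin{cases}
\min\ J(y,u)=\frac12\int_\Omega|y-z_d|^2dx+\frac\alpha2\int_\Omega|u|^2dx\\
\text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla p=u\\
\operatorname{div}y=0,\quad y|_\Gamma=g\\
a\le\varepsilon u+y\le b\ \text{ a.e.}
\end{cases}\tag{1.1}
$$

as a Lavrentiev regularization of the state constrained case $\varepsilon=0$. In their second experiment, a bound $\varepsilon u_1+y_1\le\beta$ is used to flatten the outflow of a channel. How far can $\beta$ be lowered, at what cost, and which flow results?

The flux through the channel is prescribed. Hence the state constraint $y_1\le\beta$ cannot hold once $\beta$ is lowered to the mean velocity $\beta_*$ in the narrowest section. We call this *choking*. The mixed constraint can still be met, because a gradient force changes $\varepsilon u+y$ without changing $y$. Near $\beta_*$ the controller must balance such a force against the force needed to thin the wall layer.

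Optimality conditions and regularizations for state constrained flows are treated in [3, 4, 5, 6]. For elliptic equations, convergence and error estimates for the Lavrentiev method are found in [1, 7, 11]. These results concern a fixed, feasible limit problem. In finite dimensions, multiplier methods for infeasible convex quadratic programs are known to select the closest feasible problem [2]. Gradient forces in flow control have been studied in connection with discretization [10, 13], and forces that flatten pipe flow have been optimized numerically in order to suppress turbulence [9]. We know of no analysis of (1.1) at the loss of feasibility, even for $\varepsilon=0$.

Our main result, Theorem 5.2, reduces (1.1) to a scalar minimization in each cross-section. It assumes that a smooth duct is the bottleneck of the domain, that $\beta$ does not choke the rest of the domain, and that the remaining bounds are finite and wide. It applies to all global solutions and needs no smallness, uniqueness or second order hypothesis. The optimal cost has the following orders, each with an explicit constant.

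| limit | straight throat | nondegenerate throat |
|---|---|---|
| $\varepsilon=0,\ \beta\downarrow\beta_*$ | $(\beta-\beta_*)^{-3}$ | $(\beta-\beta_*)^{-5/2}$ |
| $\beta=\beta_*,\ \varepsilon\downarrow0$ | $\varepsilon^{-6/5}$ | $\varepsilon^{-1}$ |
| $\beta<\beta_*$ fixed, $\varepsilon\downarrow0$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

If $\beta\to\beta_*$ with $\beta\ge\beta_*-O(\varepsilon^{2/5})$, we also prove that the wall layer has the profile $2r-2r^3+r^4$. Pohlhausen [14] introduced this polynomial as an approximation to Prandtl's layer. Here it is the exact limit.

The substitution $v=\varepsilon u+y$ is taken from [5, 11]. The construction of solenoidal layers from skew-symmetric potentials follows Kato [8].

Section 2 contains the setting and a solvability lemma. Arbitrary bounds and domains are treated in Section 3. In Section 4 we construct nearly optimal flows in a duct, and in Section 5 we prove the main results. Section 6 evaluates the constants in two examples.

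## 2. Problem statement and existence of solution

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded $C^\infty$ domain with boundary $\Gamma$ and outer normal $n$. Let $\nu,\alpha>0$ and $z_d,a,b\in\mathbf L^2(\Omega)$, with $a\le b$ componentwise. We assume that $g$ is the trace of a solenoidal field $\hat y\in\mathbf C^\infty(\bar\Omega)$. The $L^2$ product and norm carry no index. We set

$$V=\{w\in\mathbf H^1_0(\Omega):\operatorname{div}w=0\},\qquad c(u,w,v)=((u\cdot\nabla)w,v),\qquad N(y)=-\nu\Delta y+(y\cdot\nabla)y.$$

A pair $(y,u)\in(\hat y+V)\times\mathbf L^2(\Omega)$ is *admissible* if it satisfies the last line of (1.1) and

$$\nu(\nabla y,\nabla w)+c(y,y,w)=(u,w)\quad\text{for all }w\in V.$$

The optimal value is denoted by $J^*$, and "solution of (1.1)" always means global solution.

Let $P$ be the orthogonal projection onto the $\mathbf L^2$ closure of the solenoidal test fields. Then $Q=1-P$ projects onto $\nabla H^1(\Omega)$. The solution $w\in V$ of the Stokes system with force $f\in\mathbf L^2(\Omega)$ satisfies $\|w\|_{H^2}\le C\|Pf\|$, and admissible states belong to $\mathbf H^2(\Omega)$; see [16, Ch. I, §2 and Ch. II, §1].

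Testing with $w=y-\hat y$ gives $\nu\|\nabla w\|^2=(u-N(\hat y),w)-c(w,\hat y,w)$. Therefore

$$\|y\|_{H^1}^2\le C(1+\|y\|)(1+\|y\|+\|u\|).\tag{2.1}$$

Since $J$ controls $\|y\|$ and $\|u\|$, the direct method shows, as in [5, Theorem 2.2], that (1.1) has a solution whenever an admissible pair exists. The next lemma produces such pairs.

**Lemma 2.1.** *Let $\varepsilon>0$, $\tilde y\in(\hat y+V)\cap\mathbf H^2(\Omega)$ and $\theta:=\varepsilon\|\tilde y\|_\infty^2/\nu\le1$. For every $v\in\mathbf L^2(\Omega)$ there is a solution $(y,u)$ of the state equation with $\varepsilon u+y=v$ and*

$$\|y-\tilde y\|\le(1+\theta)\big(\|P(v-\tilde y)\|+\varepsilon\|N(\tilde y)\|\big).$$

*Moreover, $\varepsilon Qu=Q(v-\tilde y)$ and $\varepsilon Pu=P(v-\tilde y)-(y-\tilde y)$.*

*Proof.* We seek $w=y-\tilde y\in V$ such that, for all $\varphi\in V$,

$$\varepsilon^{-1}(w,\varphi)+\nu(\nabla w,\nabla\varphi)+c(\tilde y+w,w,\varphi)+c(w,\tilde y,\varphi)=\big(\varepsilon^{-1}(v-\tilde y)-N(\tilde y),\varphi\big).$$

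We have $|c(w,\tilde y,w)|=|c(w,w,\tilde y)|\le\|\tilde y\|_\infty\|w\|\|\nabla w\|$. For $\varphi=w$ the left side is thus at least $\frac\nu2\|\nabla w\|^2+\varepsilon^{-1}(1-\theta/2)\|w\|^2$. Galerkin's method yields a solution with the stated bound. The identities follow by projecting $\varepsilon u=v-\tilde y-w$. ∎

## 3. Incompatible bounds

Let $\sigma(x,\xi)=\sum_i\max(a_i(x)\xi_i,b_i(x)\xi_i)$ and consider

$$\min_{\psi\in H^1(\Omega)}\ \frac12\|\nabla\psi\|^2+\int_\Omega\sigma(x,\nabla\psi)\,dx-\int_\Gamma\psi\,g\cdot n.\tag{3.1}$$

This is an anisotropic version of the functional of Mosolov and Miasnikov [12]. The duality used below is the one between flows and cuts [15].

**Theorem 3.1.** *Problem (3.1) has a solution $\phi$, unique up to constants. Problem (1.1) is solvable for all small $\varepsilon>0$, and its solutions satisfy, as $\varepsilon\to0$,*

$$\varepsilon^2J^*\to\frac\alpha2\|\nabla\phi\|^2,\qquad\varepsilon u\to-\nabla\phi\ \text{ in }\mathbf L^2(\Omega).$$

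*Here $\nabla\phi=0$ if and only if some solenoidal field in $\mathbf L^2(\Omega)$ with normal trace $g\cdot n$ lies between $a$ and $b$.*

*Proof.* Let $v^0$ minimize $\|Q(\hat y-v)\|$ over the weakly compact convex set $\{a\le v\le b\}$, and define $\phi$ by $\nabla\phi=Q(\hat y-v^0)$. This gives the last assertion, as well as

$$(v^0-v,\nabla\phi)\ge0\quad\text{whenever }a\le v\le b.\tag{3.2}$$

Since $\int_\Gamma\psi\,g\cdot n=(\hat y,\nabla\psi)=(v^0+\nabla\phi,\nabla\psi)$, the functional in (3.1) is at least $\frac12\|\nabla\psi\|^2-(\nabla\phi,\nabla\psi)$. By (3.2), equality holds at $\psi=\phi$. Hence $\phi$ is the only minimizer, up to constants.

For an admissible pair and $v=\varepsilon u+y$, (3.2) gives $-(\varepsilon u,\nabla\phi)=(\hat y-v,\nabla\phi)\ge\|\nabla\phi\|^2$. Consequently

$$\|\varepsilon u+\nabla\phi\|^2\le\|\varepsilon u\|^2-\|\nabla\phi\|^2.\tag{3.3}$$

Given $\delta>0$, add a solenoidal test field to $\hat y$ to obtain $\tilde y$ with $\|P(v^0-\tilde y)\|\le\delta$. For small $\varepsilon$, Lemma 2.1 with $v=v^0$ yields an admissible pair with $\|y\|$ bounded, $\varepsilon Qu=-\nabla\phi$ and $\varepsilon\|Pu\|\le3\delta$. Thus $\limsup\varepsilon^2J^*\le\frac\alpha2\|\nabla\phi\|^2$, and (3.3) completes the proof. ∎

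At the threshold $\nabla\phi$ vanishes, so this theorem does not describe the transition. There the no-slip condition enters at leading order.

## 4. Nearly optimal flows in a duct

Write $x=(t,x')$ and $I=[0,L]$. Let $\Omega_I$ and $\Gamma_I$ be the parts of $\Omega$ and $\Gamma$ with $t\in I$, and let $D_t=\Omega\cap\{x_1=t\}$.

**(A1)** For $t\in I$ the sections $D_t$ are nonempty and connected. On the wall $\Gamma_I$ we have $g=0$ and $\gamma:=(1-n_1^2)^{1/2}>0$. The flux $\Phi=\int_{D_t}\hat y_1\,dx'$ is positive.

Every admissible state has flux $\Phi$ through each of these sections. Put $A(t)=|D_t|$, $U=\Phi/A$ and $\beta_*=\max_IU$.

**(A2)** There is $\beta_0<\beta_*$ such that $\hat y_1<\beta_0$ on $\bar\Omega\setminus\{0<t<L\}$.

This says that the duct is the bottleneck. It holds, for instance, if a given channel is narrowed sufficiently in its middle.

We take $b_1=\beta\in[\beta_0,\beta_*+1]$ and $0\le\varepsilon\le1$. For $\varepsilon=0$ we require $\beta>\beta_*$. Otherwise there is no admissible pair, because $y_1$ is continuous, vanishes on the wall and has mean $\beta_*$ on some section. Constants $C$ do not depend on $\beta$ or $\varepsilon$. The symbol $o(\cdot)$ refers to the limit

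$$\omega:=\varepsilon^{2/5}+(\beta-\beta_*)_+\to0,$$

uniformly in $\beta$ and in the choice of the solution of (1.1).

Define

$$\ell(t)=\int_{\partial D_t}\gamma^{-3/2}d\mathcal H^{d-2},\qquad k(t)=\Big(\frac35\Big)^4\frac{\nu^2U^5\ell^4}{A^3},$$

$$E=E(\beta,\varepsilon)=\int_I\ \min_{\eta>0}\Big\{\frac{k}{\eta^3}+\frac{A}{\varepsilon^2}(U+\eta-\beta)_+^2\Big\}\,dt.\tag{4.1}$$

For $\varepsilon=0$ the second term stands for the constraint $U+\eta\le\beta$. The sum $U+\eta$ will be the velocity in the core of the duct. The minimizer $\eta=\eta(t)$ is smooth and is characterized by

$$h:=U+\eta-\beta=\varepsilon^2\kappa,\qquad\kappa:=\frac{3k}{2A\eta^4}.\tag{4.2}$$

In particular, $E=\int_I(k\eta^{-3}+A\varepsilon^2\kappa^2)\,dt$. The delicate range of parameters is

$$\beta\ge\beta_*-\varepsilon^{1/5}.\tag{4.3}$$

**Lemma 4.1.** *We have $E\ge C^{-1}\omega^{-5/2}$ and*

$$\eta\le(\beta-U)_++C\varepsilon^{2/5},\qquad h\le(U-\beta)_++C\varepsilon^{2/5}.\tag{4.4}$$

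*In the range (4.3), $h+\varepsilon^2\eta^{-4}\le C\varepsilon^{1/5}$ and*

$$\eta\le C,\qquad|\eta^{(j)}|\le C\eta^{1-3j/4}\quad(1\le j\le4).\tag{4.5}$$

*Proof.* With $q=3k/(2A)$, (4.2) reads $\eta-h=\beta-U$ and $\eta^4h=\varepsilon^2q$. Thus $\min(\eta,h)\le C\varepsilon^{2/5}$, which gives (4.4) and the bound on $h+\varepsilon^2\eta^{-4}$. By (A2), $U$ attains its maximum in the interior of $I$. Hence $\eta\le C\omega$ on an interval of length $C^{-1}\omega^{1/2}$, and the bound on $E$ follows.

Assume (4.3). The function $B=\eta+4h$ satisfies $C^{-1}\varepsilon^{2/5}\le B\le C$. Since $\beta_*-U$ is smooth, nonnegative, and positive at the ends of $I$,

$$|U'|^2\le C(\beta_*-U)\le C(\eta+\varepsilon^{1/5})\le CB^{1/2}.$$

So $|U^{(j)}|\le CB^{1-3j/4}$ for $1\le j\le4$. Put $f=\log\eta$ and differentiate $e^f-\varepsilon^2qe^{-4f}=\beta-U$ $j$ times. This gives

$$Bf^{(j)}=-U^{(j)}+\eta p_j+h\tilde p_j,$$

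where $p_j,\tilde p_j$ are polynomials in $f',\dots,f^{(j-1)}$ with bounded coefficients, and each monomial contains at most $j$ derivatives in total. By induction $|f^{(j)}|\le CB^{-3j/4}\le C\eta^{-3j/4}$, which implies (4.5). ∎

Since $E\to\infty$, Hölder's inequality gives

$$\int_I\eta^{-s}dt=o(E)\qquad\text{for every }s<3.\tag{4.6}$$

Next we fix some objects that do not depend on $\beta$ or $\varepsilon$. By (A2) there is $\chi\in C_c^\infty(0,L)$, $0\le\chi\le1$, such that $\hat y_1\le\beta_0-C^{-1}$ wherever $\chi(t)<1$. On $I\cap\{\chi<1\}$ we then have $\eta\ge\beta-U\ge C^{-1}$.

**Lemma 4.2.** *There are smooth fields $T,m$ and a smooth function $Z$ on $\overline{\Omega_I}$, and a smooth field $W$ on $\bar\Omega$, such that*

1. *$T_1=1$, and $T=(e_1-n_1n)/\gamma^2$ on $\Gamma_I$;*
2. *$Z>0$ off the wall, while $Z=0$ and $\nabla Z=-\gamma^{1/2}n$ on $\Gamma_I$;*
3. *$m_1=0$, $\operatorname{div}m=-U\ell/A$ and $m\cdot\nabla Z\ge0$, with $m\cdot\nabla Z=U$ on $\Gamma_I$;*
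4. *$\operatorname{div}W=0$, $W_1=(1-\chi)\hat y_1+\chi U$, and $W=g+\chi UT$ on $\Gamma$.*

*Proof.* Choose any $T$ and $Z$ with properties 1 and 2. The flow of $T$ maps $\bar D_0$ diffeomorphically onto $\bar D_t$. The elliptic problems below can therefore be pulled back to $D_0$, and their solutions depend smoothly on $t$.

Let $m=(0,\nabla'\vartheta)$, where $\Delta'\vartheta=-U\ell/A$ in $D_t$ and the normal derivative of $\vartheta$ on $\partial D_t$ is $-U\gamma^{-3/2}$. These data are compatible by the definition of $\ell$. The normal of $D_t$ is $n'/\gamma$, so $m\cdot\nabla Z=U>0$ on the wall. Now compose $Z$ with a smooth nondecreasing function that is the identity near $0$ and is constant beyond a small positive value. This gives $m\cdot\nabla Z\ge0$ everywhere.

The field $W^0=(1-\chi)\hat y+\chi UT$ is tangent to $\Gamma_I$ and has flux $\Phi$ through each section. Hence $\int_{D_t}\operatorname{div}W^0dx'=0$. Solve $\operatorname{div}'w'=\operatorname{div}W^0$ in $D_t$ with $w'=0$ on $\partial D_t$, by integration if $d=2$ and by the Stokes system with zero force if $d=3$. Then $w'=0$ for $t\notin\operatorname{supp}\chi$, and we take $W=W^0-(0,w')$. ∎

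Put $\tau=|\nabla Z|^2T$ and $S=T\otimes m-m\otimes T$. For a scalar function $f$ define the field $(\mathcal Sf)_i=\sum_j\partial_j(fS_{ij})$. It is solenoidal because $S$ is skew, and $(\mathcal Sf)_1=\operatorname{div}(fm)$. On the wall,

$$|\tau|=1,\qquad S\nabla Z=UT,\qquad|\nabla Z|^4S\nabla Z=U(e_1-n_1n).\tag{4.7}$$

The layer variable and Pohlhausen's profile are

$$r=\frac{Z}{\rho(t)},\quad\rho=\frac{10A\eta}{3U\ell},\qquad F(r)=\begin{cases}2r-2r^3+r^4,&0\le r\le1,\\1,&r\ge1.\end{cases}$$

We have $-F''=12r(1-r)_+$, $\int_0^\infty(1-F)=\frac3{10}$ and $\int_0^\infty|F''|^2=\frac{24}5$. The definitions give

$$k\eta^{-3}=\tfrac{24}5\nu^2U^2\ell\rho^{-3},\qquad\kappa=24\nu^2U\rho^{-4}.\tag{4.8}$$

We need two rules for a bounded function $f$ that vanishes on $[R,\infty)$. Since $|\nabla'Z|=\gamma^{3/2}$ on the wall, the coarea formula gives

$$\int_{D_t}f(r)\,dx'=\rho\ell\int_0^\infty f+O(\eta^2).\tag{4.9}$$

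If (4.5) holds, then on $\{r\le R\}$ we have $\nabla r=\rho^{-1}\nabla Z+O(\eta^{-3/4})$ and $\nabla^jr=O(\eta^{-j+1/4})$ for $2\le j\le4$. Hence, for $f\in W^{j,\infty}$, $j\le4$, $s\in\mathbb R$ and a fixed smooth $\varphi$,

$$\nabla^j\big(\varphi\rho^sf(r)\big)=\varphi\rho^{s-j}f^{(j)}(r)(\nabla Z)^{\otimes j}+O(\eta^{s-j+1/4})\,1_{\{r\le R\}}.\tag{4.10}$$

A smooth function that vanishes on the wall is $O(\eta)$ on $\{r\le R\}$. Thus (4.7) may be used in the leading term without changing the error.

Our approximation of the optimal control is

$$u^\circ=u^{\rm w}-\varepsilon\kappa e_1,\qquad u^{\rm w}=-\nu U\rho^{-2}F''(r)\,\tau\qquad\text{in }\Omega_I,$$

extended by zero. The first part acts in the wall layer. The second has the form $f(t)e_1$ and is therefore a gradient. By (4.8) and (4.9), $\|u^{\rm w}\|^2=\int_I(k\eta^{-3}+O(\eta^{-2}))\,dt$. The inner product of the two parts is bounded by $C\int_I\varepsilon\kappa\eta^{-1}dt\le CE^{1/2}(\int_I\eta^{-2}dt)^{1/2}$. So (4.6) yields

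$$\|u^\circ\|^2=E+o(E).\tag{4.11}$$

**Lemma 4.3.** *There is $M_0$, depending only on $\Omega,\hat y,L,\beta_0$ and $\nu$, with the following property. Assume*

**(A3)** *the bounds other than $b_1$ are fixed real numbers with $a_i\le-M_0$ for $i\ge1$ and $b_i\ge M_0$ for $i\ge2$.*

*Then (1.1) is solvable for small $\omega$, and $J^*\le\frac\alpha2E+o(E)$.*

*Proof.* First assume (4.3). Let $F_1(r)=\int_0^r(1-F)$ and

$$\tilde y=W-\mathcal S\big(\chi\rho F_1(r)\big).$$

This field is solenoidal. On the wall the last term equals $\chi S\nabla Z=\chi UT$, so $\tilde y|_\Gamma=g$. Its first component is

$$\tilde y_1=(1-\chi)\hat y_1+\chi\Big[U+\tfrac{10}3\eta F_1(r)-(1-F(r))\,m\cdot\nabla Z\Big].\tag{4.12}$$

The bracket is at most $U+\eta$, with equality for $r\ge1$.

Write $\rho F_1=\frac3{10}\rho+\rho(F_1-\frac3{10})$. Apply (4.5) to the first term and (4.10) to the second. We obtain $|\tilde y|\le C$ and, in $\Omega_I$,

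$$|\nabla\tilde y|\le C\eta^{-1},\qquad|\nabla^2\tilde y|\le C\eta^{-2}1_{\{r\le1\}}+C\eta^{-5/4},$$

$$-\nu\Delta\tilde y=\chi u^{\rm w}+O(\eta^{-7/4})1_{\{r\le1\}}+O(\eta^{-5/4}).$$

Outside the duct $\tilde y=\hat y$. By (4.6),

$$\|\tilde y\|_{H^2}\le CE^{1/2},\qquad\|\nu\Delta\tilde y+u^{\rm w}\|+\|(\tilde y\cdot\nabla)\tilde y\|=o(E^{1/2}).\tag{4.13}$$

Set $v=\tilde y-(U+\eta-\beta)_+1_{\Omega_I}e_1$. Then $v_1\le\beta$ by (4.12), $|v|\le M_0$ for a suitable $M_0$, and $P(v-\tilde y)=0$. For small $\varepsilon>0$, Lemma 2.1 gives an admissible pair with

$$\|u\|^2\le(1+C\varepsilon)\|N(\tilde y)\|^2+\varepsilon^{-2}\int_IA(U+\eta-\beta)_+^2dt.\tag{4.14}$$

For $\varepsilon=0$ we take the pair $(\tilde y,N(\tilde y))$. In both cases $\|u\|^2\le E+o(E)$. The tracking term is $o(E)$, because every admissible pair satisfies

$$|y|\le C+\varepsilon|u|.\tag{4.15}$$

If (4.3) fails, put $E_0=\varepsilon^{-2}\int_IA(U-\beta)_+^2dt$. Integration near a maximum point of $U$ gives

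$$E_0\ge C^{-1}\varepsilon^{-2}(\beta_*-\beta)^{5/2}\ge C^{-1}\varepsilon^{-3/2}.$$

Inserting the constant $\varepsilon^{2/5}$ for $\eta$ in (4.1), we find $E_0^{1/2}\le E^{1/2}\le E_0^{1/2}+C\varepsilon^{-3/5}$. Hence

$$E=E_0+o(E).\tag{4.16}$$

This constant function satisfies (4.5), so we may repeat the construction with it, enlarging $M_0$ if necessary. The pointwise bounds now give $\|N(\tilde y)\|\le C\varepsilon^{-3/5}$, and (4.14) gives $\|u\|\le E_0^{1/2}+C\varepsilon^{-3/5}$. The conclusion follows as before. ∎

## 5. Asymptotics of the optimal solutions

For the lower bound we must show that no flow, however complicated, can use convection to thin the layer more cheaply. We test the state equation with an explicit approximate adjoint state. Its profile is supplied by the next lemma.

**Lemma 5.1.** *For every $\delta>0$ there is $G\in C_c^\infty([0,\infty))$ with $\|G+F''\|_{L^2(0,\infty)}\le\delta$ and*

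$$G(0)=0,\qquad G'(0)=12,\qquad\int_0^\infty G=0,\qquad G''\ge-24,\qquad G''\ge-12\ \text{ on }[2,\infty).$$

*Proof.* The function $12r^2-F''=12\max(r,r^2)$ is convex. Round off its corner in a small neighborhood of $r=1$, preserving convexity, and subtract $12r^2$. The result $G_0$ has all the required properties except the vanishing integral. Take $\varphi\in C_c^\infty(1,2)$ with integral one, and put $G=G_0-(\int G_0)\,s^{-1}\varphi(\cdot/s)$. The correction and its second derivative tend to zero in $L^2\cap L^\infty$ as $s\to\infty$. ∎

**Theorem 5.2.** *Assume (A1)–(A3). As $\omega\to0$, the global solutions $(y,u)$ of (1.1) satisfy*

$$J^*=\frac\alpha2\,E(\beta,\varepsilon)\,(1+o(1)),\qquad\|u-u^\circ\|=o(\|u^\circ\|).\tag{5.1}$$

*Proof.* Lemma 4.3 gives $\|u\|^2\le E+o(E)$. In view of (4.11), it suffices to prove $\|u-u^\circ\|^2=o(E)$.

Suppose first that (4.3) fails. Let $u^\flat=-\varepsilon^{-1}(U-\beta)_+1_{\Omega_I}e_1$, so that $\|u^\flat\|^2=E_0$. Integrating the constraint over a section gives $\varepsilon\int_{D_t}u_1\le A(\beta-U)$, and therefore $(u,u^\flat)\ge E_0$. By (4.16),

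$$\|u-u^\flat\|^2\le\|u\|^2-E_0=o(E).$$

Since $h\ge(U-\beta)_+$, we also have $\|u^\circ-u^\flat\|^2\le C(E-E_0)=o(E)$. This settles the first case.

Now assume (4.3). Fix $\delta>0$, take $G$ from Lemma 5.1 with support in $[0,R]$, and let $G_1(r)=\int_0^rG$. Then $G_1$ also has support in $[0,R]$. Choose a smooth $\varphi$ with $\varphi\nabla Z=n_1n$ on the wall. Define

$$\lambda=\nu\,\mathcal S\big(\chi|\nabla Z|^2\rho^{-1}G_1(r)\big),\qquad\Pi=\nu^2\chi U\varphi\rho^{-3}G'(r),\qquad\mu=\chi\kappa\Big(1+\frac{G''(r)}{24}\Big)\ge0,$$

all extended by zero. Since $G_1(0)=G_1'(0)=0$, we have $\lambda\in V$. From (4.7), (4.8) and (4.10),

$$\lambda=\nu\chi U\rho^{-2}G(r)\tau+O(\eta^{-7/4}),\qquad|\nabla\lambda|\le C\eta^{-3},\tag{5.2}$$

$$\nu\Delta\lambda+\nabla\Pi=(\mu-\chi\kappa)e_1+\mathcal R,\qquad|\mathcal R|+\eta|\nabla\mathcal R|\le C\eta^{-15/4}.\tag{5.3}$$

Indeed, the leading terms of $\nu\Delta\lambda$ and $\nabla\Pi$ are $\chi\kappa G''(r)/24$ times $e_1-n_1n$ and $n_1n$, respectively. Both $\lambda$ and $\mathcal R$ vanish for $r\ge R$, and $|D_t\cap\{r\le R\}|\le C\eta$.

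Test the state equation with $\lambda$. As $y$ is solenoidal and vanishes on $\Gamma_I$, integration by parts gives

$$(u,\lambda)=\int_{\Omega_I}(\chi\kappa-\mu)y_1\,dx-(y,\mathcal R)-c(y,\lambda,y).$$

By (4.15), Lemma 4.1 and (4.6),

$$\begin{aligned}|(y,\mathcal R)|&\le C\int_I\eta^{-11/4}dt+C\sup_I(\varepsilon\eta^{-2})\,\|u\|\Big(\int_I\eta^{-5/2}dt\Big)^{1/2}=o(E),\\|c(y,\lambda,y)|&\le C\int_I\eta^{-2}dt+C\sup_I(\varepsilon^2\eta^{-3})\,\|u\|^2=o(E).\end{aligned}\tag{5.4}$$

Introduce the slack $\xi=\beta-y_1-\varepsilon u_1\ge0$. Using $\int_{D_t}y_1=AU$, we obtain

$$(u,\lambda-\varepsilon\mu e_1)=\int_{\Omega_I}\mu\xi\,dx+\int_I\Big(\chi\kappa AU-\beta\int_{D_t}\mu\,dx'\Big)dt+o(E).$$

Because $\int_0^\infty G''=-12$, (4.9) gives

$$\int_{D_t}\mu\,dx'=\chi\kappa\Big(A-\frac{5A\eta}{3U}+O(\eta^2)\Big).$$

Inserting $\beta=U+\eta-h$, the integrand over $I$ becomes

$$\chi\kappa\Big(A\big(\tfrac23\eta+h\big)+O(\eta^2+\eta h)\Big)=\chi\big(k\eta^{-3}+A\varepsilon^2\kappa^2\big)+O(\eta^{-2}+h\eta^{-3}).$$

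Here $h\to0$ uniformly, and all terms are bounded where $\chi<1$. Therefore

$$(u,\lambda-\varepsilon\mu e_1)=E+\int_{\Omega_I}\mu\xi\,dx+o(E).\tag{5.5}$$

Next, $\|\varepsilon(\mu-\chi\kappa)\|^2\le C\int_I\varepsilon^2\eta^{-7}dt=o(E)$ by Lemma 4.1. Together with (5.2), (4.8), and (4.9) for $f=(G+F'')^2$, this gives

$$\|\lambda-\varepsilon\mu e_1-u^\circ\|\le(\delta+o(1))E^{1/2}.$$

So (5.5) implies $(u,u^\circ)\ge(1-\delta)E+\int\mu\xi\,dx-o(E)$. Expand $\|u-u^\circ\|^2$ and use $2\mu\ge\chi\kappa$ on $\{r\ge2\}$. We find

$$\|u-u^\circ\|^2+\int_{\{r\ge2\}}\chi\kappa\,\xi\,dx\le2\delta E+o(E).\tag{5.6}$$

The left side does not depend on $\delta$. It is therefore $o(E)$. ∎

We now identify the flow. The wall layer occupies a measure of order $\eta$ in $D_t$. An $L^1(D_t)$ error $o(\eta)$ thus determines both the layer profile and the excess $\eta$ of the core velocity. We prove this accuracy on average over the sections, weighted by their cost.

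**Theorem 5.3.** *Assume (A1)–(A3) and $\beta\ge\beta_*-K\varepsilon^{2/5}$ for a fixed $K\ge0$. As $\omega\to0$, the globally optimal states satisfy*

$$\int_I\frac{\|y_1-(U+\eta)F(r)\|_{L^1(D_t)}}{\eta}\ \frac{dt}{\eta^3}=o\Big(\int_I\frac{dt}{\eta^3}\Big).$$

*Proof.* For small $\omega$, (4.3) holds. By (4.4) we have $h\le C\varepsilon^{2/5}$, and then (4.2) gives

$$\eta\ge C^{-1}\varepsilon^{2/5},\qquad E\le C\int_I\eta^{-3}dt,\qquad\varepsilon^{6/5}E\le C.\tag{5.7}$$

Thus it suffices to bound the left side by $o(E)$. From (4.15) and (2.1) we get $\|y\|\le C$ and $\|y\|_{H^1}\le CE^{1/4}$.

Let $w=y-\tilde y\in V$, with $\tilde y$ from Lemma 4.3. Split $y=y'+y''$, where $y'$ is the pointwise projection of $y$ onto the box $[a,b]$. Then $|y'|\le C$, $|y''|\le\varepsilon|u|$ and $\|y''\|_{H^1}\le\|y\|_{H^1}$. Interpolation and (5.7) give

$$\|y''\|_{L^3}\le C(\varepsilon E^{3/4})^{1/2}\le C\varepsilon^{1/20},\qquad\|(y\cdot\nabla)y\|\le CE^{1/4}+C\varepsilon^{1/20}\|y\|_{H^2}.$$

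The field $w$ solves the Stokes system with force $u+\nu\Delta\tilde y-(y\cdot\nabla)y$. Since $Pu^\circ=Pu^{\rm w}$, Theorem 5.2 and (4.13) yield $\|w\|_{H^2}\le o(E^{1/2})+o(1)\|w\|_{H^2}$. Hence

$$\|w\|_{H^2}=o(E^{1/2}).\tag{5.8}$$

Fix a small $\eta_1>0$ and put $I_1=\{\eta<\eta_1\}$. The sections outside $I_1$ contribute $O(1)$. On $I_1$ we have $\chi=1$, and (4.12) gives $\tilde y_1=(U+\eta)F(r)+O(\eta)1_{\{r\le1\}}$. By (4.6), it remains to prove $\int_{I_1}\eta^{-4}\|w_1\|_{L^1(D_t)}dt=o(E)$.

For $t\in I_1$ and $r\ge2$, (4.2) gives $w_1=-\xi-\varepsilon(u_1-u_1^\circ)$. By (5.6),

$$\int_{I_1}\kappa\int_{D_t\cap\{r\ge2\}}|w_1|\,dx'dt\le o(E)+E^{1/2}\|u-u^\circ\|=o(E).\tag{5.9}$$

If $f\in H^2(0,2s)$ and $f(0)=0$, Taylor's formula gives

$$\int_0^s|f|\le C\int_s^{2s}|f|+Cs^{5/2}\|f''\|_{L^2(0,2s)}.$$

Choose $C_1$ with $2\operatorname{dist}(x',\partial D_t)\le C_1Z$. Apply this inequality to $w_1$ along the inner normals of $D_t$, with $s=C_1\rho$. For small $\eta_1$ these segments lie in a uniform tubular neighborhood of $\partial D_t$, and we obtain

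$$\int_{D_t\cap\{r<2\}}|w_1|\le C\int_{D_t\cap\{r\ge2\}}|w_1|+C\eta^{5/2}\|\nabla^2w\|_{L^2(D_t)}.$$

Multiply by $\eta^{-4}$ and integrate over $I_1$. The first term on the right gives $o(E)$ by (5.9). The second gives at most $CE^{1/2}\|w\|_{H^2}$, which is $o(E)$ by (5.8). ∎

The experiment in [5] imposes only the upper bound on the first component. In the plane, the remaining bounds can be dropped.

**Theorem 5.4.** *Let $d=2$. Assume (A1), (A2) and $\beta\ge\beta_*-K\varepsilon^{2/5}$ for a fixed $K\ge0$. If the constraint in (1.1) is replaced by $\varepsilon u_1+y_1\le\beta$ alone, then the problem is solvable for small $\omega$ and (5.1) holds.*

*Proof.* The admissible set is larger, so the conclusion of Lemma 4.3 persists. Thus $\|u\|^2\le E+o(E)$ and $\|y\|^2\le CE$. In the proof of Theorem 5.2 the other bounds were needed only for (5.4), which we now prove differently.

By (2.1), the fields $E^{-1/2}(y-\hat y)$ are bounded in $V$. Any weak limit $w$ satisfies $w_1\le0$ and $\int_\Omega w_1=(w,\nabla x_1)=0$. Hence $w_1=0$, then $\partial_2w_2=0$, and so $w=0$. Compactness gives $\|y\|=o(E^{1/2})$, and (2.1) improves this to $\|y\|_{H^1}=o(E^{1/2})$.

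In a fixed collar of either wall, write $y=(\partial_2\psi,-\partial_1\psi)$ with $\psi=0$ on that wall. Integrate $y_1\le\beta+\varepsilon|u|$ over the two parts into which a point divides $D_t$. Since $\Phi-\beta A\ge-A\eta$, we find

$$|\psi|\le C\big(\eta+\varepsilon\|u\|_{L^2(D_t)}\big)$$

on the part $\Sigma$ of the collar where $r\le2R$. By (5.7), Lemma 4.1 and (4.6),

$$\int_\Sigma\eta^{-6}\psi^2\le CE,\qquad\int_\Sigma\eta^{-5}\psi^2=o(E).$$

Let $\zeta$ be a fixed cutoff of the collar, equal to one near the wall over $\operatorname{supp}\chi$ and vanishing near $t=0,L$. Integration by parts and (5.3) give

$$|(y,\zeta\mathcal R)|\le C\int_\Sigma\eta^{-19/4}|\psi|\le CE^{1/2}\Big(\int_I\eta^{-5/2}dt\Big)^{1/2}=o(E).$$

Let $\theta=\zeta\rho^{-3}f(r)$, where $f\ge0$ is smooth, equals one on $[0,R]$ and vanishes on $[2R,\infty)$. Then $|\Delta\theta|\le C\eta^{-5}$ by (4.10), and

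$$\int\theta|y|^2=-\int\theta\psi\Delta\psi+\frac12\int\psi^2\Delta\theta\le CE^{1/2}\|\nabla y\|+o(E)=o(E).$$

This bounds the contribution of the collars to $c(y,\lambda,y)$. On the rest of the supports of $\lambda$ and $\mathcal R$ we have $\eta\ge C^{-1}$. That part contributes at most $C(\|y\|+\|y\|^2)=o(E)$. ∎

**Remark 5.5.** The error terms are not claimed to be uniform as $\nu\to0$. We do not treat the purely one-sided constraint for $d=3$, nor the corners and the "do nothing" outflow of the step channel in [5].

## 6. Examples

Assume (A1)–(A3). By Theorem 5.2, it only remains to evaluate (4.1). For fixed $\beta\in[\beta_0,\beta_*)$, (4.16) gives

$$J^*\sim\frac{\alpha}{2\varepsilon^2}\int_IA(U-\beta)_+^2dt.$$

For $\varepsilon=0$ we have $E=\int_Ik(\beta-U)^{-3}dt$. For $\beta=\beta_*$ the integrand of (4.1) is at most $C\min(\varepsilon^{-6/5},(\beta_*-U)^{-3})$. The limits below therefore follow by dominated convergence.

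**6.1. Example 1: a straight throat.** Let $I_*=\{U=\beta_*\}$ have positive measure. For $\varepsilon=0$ and $\beta\downarrow\beta_*$,

$$J^*\sim\frac\alpha2(\beta-\beta_*)^{-3}\int_{I_*}k\,dt.$$

For $\beta=\beta_*$, (4.2) gives $\eta^5=3k\varepsilon^2/(2A)$ and $A\varepsilon^2\kappa^2=\frac32k\eta^{-3}$ on $I_*$. Hence

$$J^*\sim\frac{5\alpha}4\,\varepsilon^{-6/5}\int_{I_*}k^{2/5}\Big(\frac{2A}3\Big)^{3/5}dt.$$

In the limit, three fifths of this cost pay for a gradient force that has no effect on the velocity. By Theorem 5.3, both the layer thickness and the amount by which the core velocity exceeds the bound are of order $\varepsilon^{2/5}$.

**6.2. Example 2: a nondegenerate throat.** Let $U$ attain its maximum only at $t_0$, with $U''(t_0)=-2\theta<0$. Below, $A$ and $k$ are evaluated at $t_0$. For $\varepsilon=0$ and $\beta\downarrow\beta_*$, the identity $\int_{\mathbb R}(1+s^2)^{-3}ds=3\pi/8$ gives

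$$J^*\sim\frac{3\pi\alpha k}{16\sqrt\theta}\,(\beta-\beta_*)^{-5/2}.$$

For $\beta=\beta_*$, put $\eta_0^5=3k\varepsilon^2/(2A)$ and $\eta=\eta_0s$. To leading order, (4.2) becomes $\theta(t-t_0)^2=\eta_0(s-s^{-4})$. Thus

$$E\sim\frac{2k}{\eta_0^{5/2}\sqrt\theta}\int_1^\infty\Big(s^{-3}+\frac32s^{-8}\Big)\,d\sqrt{s-s^{-4}}.$$

After integration by parts and the substitution $z=s^{-5}$, the integral equals $\frac15\int_0^1(3+12z)z^{-1/2}(1-z)^{1/2}dz=\frac{3\pi}5$. Therefore

$$J^*\sim\frac{3\pi\alpha}{5\,\varepsilon}\Big(\frac{2Ak}{3\theta}\Big)^{1/2}.$$
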